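# Information-Theoretic Price of Missing Views in Multi-View Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in Multi-View Reinforcement Learning (MVRL) are expected to keep working when sensors drop out. We determine how much return this can cost. We consider finite-horizon problems whose views are independent given the state, with each reading lost with probability at most $\eta$. Losses may be arbitrarily correlated across views and time and may depend on the hidden state, but not on the noise in the current or later readings.

We show that every complete-view policy can be run through a one-pass imputer so that an expected return in $[0,1]$ falls by at most $1-e^{-\eta(I+1/e)}$, where $I$ is the information that its observations carry about the states. The number of views and the horizon enter only through $I$, and no method can guarantee a loss below $1-e^{-\eta I}$. With $k$ states, deterministic dynamics and rate exactly $\eta$, the imputer keeps a fraction $k^{-\eta}$ of every nonnegative return, and this factor cannot be improved in general. The same argument gives one additive certificate for all fixed missing patterns and ties the price of missing views to the Total Correlation objective of Hwang et al. (2023).

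## 1. Introduction

An agent with many sensors rarely hears from all of them. Cameras are occluded, packets are dropped, and a failed device may stay down for a whole episode. Hwang et al. (2023) addressed this with Fuse2Control (F2C), which learns a state space model by maximizing a Total Correlation (TC) objective and fuses whichever views arrive, at a cost linear in the number of views $V$. Their experiments show robustness to missing views, but their analysis concerns complete views. It leaves open how much return missing views must cost, and whether the objective controls that cost.

Two standard arguments give partial answers. If each reading is lost with probability $\eta$, a union bound over $T$ steps limits the loss to $\eta VT$, which grows with every added sensor. For a single decision and losses independent of the state, Shearer's and Pinsker's inequalities give $\sqrt{\eta I/2}$, where $I$ is the mutual information between state and views. This bound has infinite slope at $\eta=0$ and is empty once $\eta I\ge2$. Shearer's inequality cannot be applied to the return itself, because the return is not submodular in the set of views.

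In this paper, we show that the return nevertheless obeys a sharp inequality of Shearer's type. The agent fills in missing readings one at a time, in a fixed order, using only earlier entries. The likelihood ratio between a completed trajectory and a real one is then log-linear in the missing pattern. We can therefore average over patterns separately for each trajectory, which avoids the square root.

Throughout, views are independent given the state, and losses do not depend on the noise in the current or later readings. We prove the following.

1. A return in $[0,1]$ falls by at most $1-e^{-\eta(I+1/e)}$. A learned predictor adds only its excess log-loss to $I$ (Theorem 1).
2. For finite state spaces and rate exactly $\eta$, there is a sharp multiplicative guarantee (Theorem 2).
3. One number per reading bounds the loss under all $2^{VT}$ fixed patterns (Theorem 3).
4. For a fixed data-collecting policy, each nat of the TC objective removes one nat from our bound on the price (Corollary 2).
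5. Under independent dropout, bounded likelihood ratios improve the loss to order $\eta\sqrt I$, and a state space of metric dimension $D$ costs $O(\eta D)$ per step (Theorem 4).

Section 5 gives lower bounds against all policies. It also shows that acting on the usual fused belief can fail under state-dependent occlusion at rates far below those that the imputer tolerates.

## 2. Related Work

**Multi-view RL** Li et al. (2019) formulated MVRL. Sensor dropout (Akinola et al., 2020), precision-weighted fusion (Hwang et al., 2023) and masked latent reconstruction (Wang et al., 2025) improve robustness empirically. Wendland et al. (2026) connect the theory of missing data to POMDPs. To our knowledge, the worst-case cost of missing views had not been determined.

**Information in additional observations** Le Cam (1974) asked how well $n$ i.i.d. observations can simulate $n+r$ of them, and obtained error of order $\sqrt{r/n}$ under dimension conditions. Mammen (1986) improved this to order $r/n$. Axelrod et al. (2020; 2024) study the problem as *sample amplification*, using sample splitting and shuffling. These are the closest earlier results. They concern identically distributed observations and involve no feedback. In our setting the sensors differ, their failures are correlated, and imputed readings affect later states through the actions.

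**Value of information** Mutual information is submodular in conditionally independent sensors (Krause & Guestrin, 2005), but decision value need not be (Chen & Waggoner, 2016). Our use of a fixed order comes from the chain-rule proof of Shearer's inequality (Chung et al., 1986; Madiman & Tetali, 2010). We apply it to the likelihood of each trajectory instead of to entropy.

## 3. Background

**MV-POMDP** We use the Multi-View POMDP of Hwang et al. (2023) with finite horizon $T$. All spaces are standard Borel and logarithms are natural. The first state is $S_1\sim p_0$. Given $S_t$, the readings $\vec O_t=(O_t^1,\dots,O_t^V)$ are drawn independently, with densities $p_v(\cdot|S_t)$ relative to fixed $\sigma$-finite measures. A complete-view policy $\pi$ draws $A_t$ given $(\vec O_{\le t},A_{<t})$, and then $S_{t+1}\sim\mathcal T(\cdot|S_t,A_t)$. An action may carry internal variables that the dynamics ignore, such as a sampled latent state.

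Let $P$ be the law of the trajectory $\tau=(S_t,\vec O_t,A_t)_{t\le T}$. A *return* is a measurable function $R\ge0$ of the states and actions, and $J=\mathbb E_P R$. The *acquired information* is the directed information (Massey, 1990)

$$I=\sum_{t=1}^T I(S_t;\vec O_t\mid \vec O_{<t},A_{<t}).$$

For finite state spaces (see Section B),

$$I\le H(S_1)+\sum_{t<T}H(S_{t+1}\mid S_t,A_t).\tag{1}$$

The right side is at most $T\log|\mathcal S|$ whatever the sensors are. For deterministic dynamics it is at most $\log|\mathcal S|$.

**Missing views** Call a pair $i=(t,v)$ a *slot*, and order the slots lexicographically. Let $\tau_{<i}$ consist of $S_{\le t}$, $A_{<t}$ and the entries in earlier slots. A *missing process* consists of an independent random seed $\xi$ and measurable indicators $m_i(\xi,\tau_{<i})\in\{0,1\}$. Slot $i$ is missing when $m_i=1$. For a fixed history, put

$$\eta_i(\tau_{<i})=\mathbb E_\xi\, m_i(\xi,\tau_{<i}).$$

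The process has *rate at most* $\eta$ if always $\eta_i\le\eta$, and *rate exactly* $\eta$ if always $\eta_i=\eta$.

Only these marginals are constrained. The definition covers bursts, a random set of sensors that stays dead for the whole episode, and occlusion whose law depends on the state. *Independent dropout* is the special case $m_i=\mathbf 1\{\xi_i<\eta_i(S_t)\}$, with independent $\xi_i$ uniform on $[0,1]$.

**Total Correlation** The TC of several variables is the KL divergence of their joint law from the product of their marginals. F2C draws a latent state $\hat S_t\sim p_\theta(\cdot|\vec O_t,U_t)$, where $U_t=\langle\hat S_{t-1},A_{t-1}\rangle$ and $U_1$ is constant. Its objective at step $t$ is

$$TC_\theta(t)=TC(U_t,O_t^1,\dots,O_t^V)-TC(U_t,O_t^1,\dots,O_t^V\mid\hat S_t).$$

## 4. Method

We first define the imputer and bound its loss (Section 4.1). We then give the multiplicative form of the bound (Section 4.2) and the certificate for all patterns (Section 4.3). Section 4.4 connects the bound to the TC objective and to Le Cam's problem, and Section 4.5 sharpens it for independent dropout.

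### 4.1. Sequential Imputation

A *predictor* $q$ gives, for each slot $i=(t,v)$, a density $q_i$ that depends only on the earlier entries and on $A_{<t}$. *Sequential imputation* does the following at each step.

1. Visit the views in the order $1,\dots,V$.
2. Keep a reading that has arrived. Replace a missing one by a draw from $q_i$, treating earlier imputed entries as real.
3. Pass the completed readings to the unchanged policy $\pi$.

The procedure needs no knowledge of the law of the missing process. Let $Q$ be the law of the completed trajectory, so that $\mathbb E_QR$ is the return that the agent actually earns. Write $p_i=p_v(\cdot|S_t)$, and define

$$\iota_i=\log\frac{p_i(O_i)}{q_i(O_i)},\qquad \Gamma=\sum_i\mathbb E_P\,D_{KL}[p_i\|q_i],\qquad \bar\Gamma=\Gamma+\min\Big\{\tfrac1e,\sqrt{\Gamma/2}\Big\}.$$

We call $\Gamma$ the *price* of $q$. It involves only complete-view trajectories. Let the Bayes predictor $q_i^*$ be the conditional law of $O_i$ under $P$ given the earlier readings and actions. The chain rule gives

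$$\Gamma=I+\sum_i\mathbb E_P\,D_{KL}[q_i^*\|q_i].$$

Thus the price is the acquired information plus the excess log-loss of $q$.

**Theorem 1.** For every MV-POMDP, policy, predictor with $\Gamma<\infty$, and missing process of rate at most $\eta$,

$$\mathrm{TV}(P,Q)\le 1-e^{-\eta\bar\Gamma}\le\eta\bar\Gamma.$$

In particular, the expectation of every return in $[0,1]$ changes by at most this amount.

*Proof.* See Section A in the supplementary material. □

The predictor need not recover the hidden state. Its error, like $I$, is multiplied by $\eta$.

### 4.2. A Sharp Multiplicative Law

**Theorem 2.** Let the state space be finite. Suppose that $p_0$ is supported on at most $k$ states and each $\mathcal T(\cdot|s,a)$ on at most $B$ states, and put $K=kB^{T-1}$. Let $q$ be the Bayes predictor of the model in which these distributions are made uniform on their supports. Then the following hold for every policy.

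1. If the missing process has rate exactly $\eta$, then $Q\ge K^{-\eta}P$ as measures. Hence $\mathbb E_QR\ge K^{-\eta}J$ for every return $R\ge0$.
2. If it has rate at most $\eta$ and $K\ge3$, then $\mathrm{TV}(P,Q)\le1-K^{-\eta}$.

*Proof.* See Section A. □

This predictor does not depend on the policy or the return, and its cost per step is linear in $V$. Part 1 remains informative at large $\eta$ and for rare successes. For deterministic dynamics $K=k$ at every horizon.

If the model is only known to be one of $N$ candidates, its index can be included in the state, which replaces $K$ by $NK$. The policy may then be a learning algorithm.

### 4.3. One Certificate for All Missing Patterns

Let $J_M$ be the expected return of sequential imputation when a fixed set $M$ of slots is missing.

**Theorem 3.** Let $0\le R\le1$, $J>0$ and $\Gamma<\infty$, and put $c_i=\mathbb E_P[R\,\iota_i]$. For every $M$,

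$$J_M\ \ge\ J\exp\Big(-\frac1J\sum_{i\in M}c_i\Big)\ \ge\ J-\sum_{i\in M}c_i.$$

Moreover, $\sum_i\max\{c_i,0\}\le\bar\Gamma$.

*Proof.* See Section A. □

Each $c_i$ is an average over complete-view rollouts of a simulator that exposes the state and the sensor likelihoods. No missing pattern has to be tried.

**Corollary 1.** In the setting of Theorem 3, let $m\ge1$ and $\varepsilon>0$. There is a set of at most $m\bar\Gamma/\varepsilon$ protected views such that every fixed pattern confined to at most $m$ unprotected views costs at most $\varepsilon$.

*Proof.* Protect the views $v$ with $\sum_t\max\{c_{(t,v)},0\}>\varepsilon/m$. □

### 4.4. Connection to Total Correlation and Additional Observations

Drawing each missing reading from its marginal law has price $\Gamma_0=\sum_{t,v}I(S_t;O_t^v)$, which can grow linearly in $V$. The TC objective certifies an improvement on this baseline.

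Given a learned transition model $r(\hat s|u)$ and decoders $d_v(o|\hat s)$, Eq. (7) of Hwang et al. (2023) bounds $TC_\theta(t)$ from below by

$$\mathcal L_t=\sum_v\mathbb E\log\frac{d_v(O_t^v|\hat S_t)}{P(O_t^v)}-\mathbb E\,D_{KL}\big[p_\theta(\cdot|\vec O_t,U_t)\,\|\,r(\cdot|U_t)\big].$$

**Corollary 2.** Fix $\pi$ and any encoder. Evaluate the objectives on complete-view trajectories of $\pi$, and assume that $\Gamma_0$ and the terms of the objectives are finite.

1. The successive conditionals of $P(\vec o_t|u_t)$ form a predictor with $\Gamma\le\Gamma_0-\sum_tTC_\theta(t)$.
2. The successive conditionals of the learned model $\int\prod_vd_v(o_t^v|\hat s)\,r(d\hat s|u_t)$ form a predictor with $\Gamma\le\Gamma_0-\sum_t\mathcal L_t$.

*Proof.* See Section B. □

With Theorem 1, this turns an objective measured on complete views into a guarantee under every missing process of rate at most $\eta$. The encoder need not be optimal.

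Taking $T=1$ and identical sensors gives an explicit bound for Le Cam's problem.

**Corollary 3.** For any $k$ distributions $p_s$, there is a randomized map from $n$ to $n+r$ observations with the following property. For every $s$, it sends $p_s^{\otimes n}$ to a law that is at least $k^{-r/(n+r)}p_s^{\otimes(n+r)}$.

For any dominated family, if some law $q$ satisfies $\sup_sD_{KL}[p_s^{\otimes(n+r)}\|q]\le C$, then there is a map whose total variation error is at most $r(C+1/e)/(n+r)$ for every $s$.

*Proof.* See Section B. □

### 4.5. Independent Dropout

For continuous states, $I$ can grow with $V$. Under independent dropout it can be replaced by a dimension. Let $h^2(p,q)=1-\int\sqrt{pq}$ and

$$\rho^2(s,s')=\sum_vh^2\big(p_v(\cdot|s),p_v(\cdot|s')\big).$$

Following Le Cam (1986), we say that the sensors have *dimension at most* $D\ge1$ if, for every $r\ge1$, each closed $\rho$-ball of radius $2r$ is covered by at most $e^D$ closed balls of radius $r$. For example, if $\rho$ is within constant factors of a norm on a subset of $\mathbb R^d$, then $D=O(d)$ whatever the scale of that norm.

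**Theorem 4.** Consider independent dropout of rate at most $\eta\le1/2$.

1. If always $q_i\le\kappa p_i$, then sequential imputation satisfies $\mathrm{TV}(P,Q)\le(1+\sqrt\kappa)\,\eta\sqrt\Gamma$.
2. If the sensors have dimension at most $D$, there is an imputer, depending only on the sensors, with $\mathrm{TV}(P,Q)\le C\eta DT$ for all initial laws, dynamics and policies. Here $C$ is an absolute constant.

*Proof.* See Section C. □

Part 1 rests on the calculation behind the square-root law of covert communication (Bash et al., 2013). Part 2 is an analogue of Mammen's theorem for sensors that are not identically distributed.

## 5. Hard Environments

We now show that the bounds are sharp and that the assumptions are needed. All returns are 0 or 1. Except in Section 5.4, the lower bounds hold for every policy that acts on the available readings, even if it knows the model and the law of the missing process.

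### 5.1. Reading Digits

**Multi-view observations** The states are independent and uniform on $\{1,\dots,r\}^V$, and view $v$ shows digit $v$. The return is 1 if $A_t=S_t$ at every step. Hence $K=r^{VT}$, and complete views give $J=1$.

**Results** Disable a uniformly random set of $m$ views for the whole episode. The rate is exactly $\eta=m/V$. The agent must guess $mT$ digits, so its best return is $r^{-mT}=K^{-\eta}$. Both bounds of Theorem 2 are attained.

With $r=2$ and independent dropout of rate $\eta$, the best return is $(1-\eta/2)^{VT}$. These sensors have dimension at most $V$, so the order $\eta DT$ in Theorem 4 is also necessary, up to truncation at 1.

### 5.2. Avoiding Obstacles

**Multi-view observations** Let $T=1$. There are $V$ rows of $r\ge2$ cells, each with one independent, uniformly placed obstacle. View $v$ reports a uniformly random free cell of row $v$. The agent must choose a free cell in every row. Complete views give $J=1$, and $I=V\log\frac r{r-1}$.

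**Results** Each missing view multiplies the best return by $1-1/r$. Under independent dropout of rate $\eta$, the best return is therefore $(1-\eta/r)^V$. Given $I_0>0$, take $V=\lfloor I_0/\log\frac r{r-1}\rfloor$ and let $r\to\infty$. Then $I\le I_0$, and the loss tends to $1-e^{-\eta I_0}$.

Together with Theorem 1, this shows that for every $\eta$ and $I_0$,

$$1-e^{-\eta I_0}\ \le\ \text{worst-case unavoidable loss with } I\le I_0\ \le\ 1-e^{-\eta(I_0+1/e)}.$$

Corollary 1 has the right order too. For $\varepsilon\le1/4$, take $r=\lfloor m/(2\varepsilon)\rfloor$. Any $m$ missing views cost at least $1-e^{-2\varepsilon}>\varepsilon$, so more than $V-m$ views must be protected. Since $V\ge(r-1)I\ge mI/(6\varepsilon)$, this number is at least $mI/(12\varepsilon)$ when $I\ge3$.

### 5.3. Noisy Bits

**One bit** Let one view report a uniform bit correctly with probability $(1+\delta)/2$, and reward a correct guess. Erasing the view with probability $\eta$ costs $\eta\delta/2$. As $\delta\to0$, this equals $\eta\sqrt{I/2}\,(1+o(1))$. So the square-root term in $\bar\Gamma$ is necessary, with its constant.

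**Many bits** Let the state be $V$ uniform bits, each reported correctly by one view with probability $3/4$. Reward a guess that is right in at least $3V/4$ positions. The uniform predictor has $\kappa=2$ and $\Gamma=\Theta(V)$.

Under independent dropout, the number of correct positions is stochastically at most $\mathrm{Bin}(V,\frac34-\frac\eta4)$. With $\eta=c/\sqrt V$, the central limit theorem gives a limiting loss of $\Phi(c/\sqrt3)-\frac12$, where $\Phi$ is the standard normal distribution function. This matches the order $\eta\sqrt\Gamma$ in Theorem 4.

### 5.4. Occlusion

The idealized form of product-of-experts fusion multiplies the prior by the likelihoods of all available views. It uses more readings than sequential imputation does, yet it can be far less robust. The following set system is due to Kushilevitz et al. (1996), who used it to study witness sets.

**Multi-view observations** Take a projective plane of order $n$, with one view for each point. A state is either a single point or a line, so $k=2(n^2+n+1)$. View $v$ reports whether $v$ belongs to the state. The prior spreads mass $0.49$ uniformly over the points and $0.51$ uniformly over the lines. The agent has one step to name the state, and complete views give $J=1$.

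**Results** If the state is a point $x$, choose one of the $n+1$ lines through $x$ uniformly and hide its other points. If the state is a line, hide nothing. The rate is at most $\eta=1/(n+1)<\sqrt{2/k}$.

When the state is $x$, exactly two states agree with the available views: $x$ and the chosen line. The fused belief prefers the line, so acting optimally on it loses $0.49$. By Theorem 2, sequential imputation loses at most $\eta\log k$, which tends to zero. Neither method is told the law of the occlusion.

### 5.5. Removing the Assumptions

**Dependent views** Let the state be a uniform bit, and let the views be uniform bits whose parity is the state. Hiding one uniformly chosen view has rate $1/V$ and lowers the probability of naming the state from 1 to $1/2$.

**Losses that see the reading** Let many views independently report one uniform bit, each correctly with probability $(1+\delta)/2$. Hide each correct reading with probability $2\delta/(1+\delta)$. What remains is independent of the state. The loss tends to $1/2$ as $V\to\infty$, however small $\delta$ is.

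## 6. Conclusion

For conditionally independent views and losses that do not see the sensor noise, the worst-case cost of missing views is $1-e^{-\eta I}$, up to an additive $1/e$ in $I$. A one-pass imputer achieves this without retraining the policy or knowing how failures are correlated. Its price is determined by complete-view data, and maximizing Total Correlation minimizes an upper bound on that price.

# Supplementary Material

## A. Analysis of Sequential Imputation

Expectations are under $P$ unless stated otherwise. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{D_{KL}/2}$. The case $\eta=0$ is trivial, so let $\eta>0$.

Since $(\log z)_+\le z/e$ and $\mathbb E[q_i(O_i)/p_i(O_i)]\le1$, we have $\mathbb E(\iota_i)_-\le1/e$. If $\Gamma<\infty$, each $\iota_i$ is therefore integrable, and $\Gamma=\sum_i\mathbb E\iota_i$.

### A.1. Background Lemmas

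**Lemma 1.** If $\Gamma<\infty$, then for every missing process and every measurable $f\ge0$,

$$\mathbb E_Qf\ \ge\ \mathbb E\Big[f\exp\Big(-\sum_i\eta_i\iota_i\Big)\Big].$$

*Proof.* Fix the seed $\xi$, and let $Q_\xi$ be the resulting law of the completed trajectory. Both $P$ and $Q_\xi$ are compositions of kernels in the same order, and their state and action kernels coincide.

In slot $i$, the kernel of $P$ is $p_i$. The kernel of $Q_\xi$ is $q_i$ if $m_i(\xi,\tau_{<i})=1$, and $p_i$ otherwise. This step uses both standing assumptions: a real reading has law $p_i$ whatever was imputed before it, and $m_i$ does not depend on that reading.

As densities, $q_i\ge(q_i/p_i)\,p_i\mathbf 1\{p_i>0\}$. Applying this in each slot gives

$$\mathbb E_{Q_\xi}f\ \ge\ \mathbb E\Big[f\exp\Big(-\sum_im_i(\xi,\tau_{<i})\,\iota_i\Big)\Big].$$

Average over $\xi$ and exchange the integrals. For fixed $\tau$, the $\iota_i$ do not depend on $\xi$, so Jensen's inequality gives

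$$\mathbb E_\xi\exp\Big(-\sum_im_i\iota_i\Big)\ge\exp\Big(-\sum_i\eta_i\iota_i\Big).\qquad\square$$

**Lemma 2.** Let $\Gamma<\infty$, let $\theta_i\in[0,1]$ be functions of $\tau_{<i}$, and put $X=\sum_i\theta_i\iota_i$. Then $\mathbb Ee^{-X}\le1$ and $\mathbb EX_+\le\bar\Gamma$.

*Proof.* Concavity of $z\mapsto z^{\theta_i}$ gives $\mathbb E[e^{-\theta_i\iota_i}\mid\tau_{<i}]\le1$. Conditioning successively from the last slot gives $\mathbb EZ\le1$ for $Z=e^{-X}$. Also,

$$\mathbb EX=\sum_i\mathbb E\big[\theta_iD_{KL}[p_i\|q_i]\big]\le\Gamma.$$

It remains to bound the mean of $X_-=(\log Z)_+$. First, $\mathbb EX_-\le\mathbb EZ/e\le1/e$. Second, let $P'$ be the probability measure that has density $Z$ relative to $P$ and puts its remaining mass on one extra point. Then $D_{KL}[P\|P']=\mathbb EX$, and

$$\mathbb EX_-\le\mathbb E(Z-1)_+\le\mathrm{TV}(P,P')\le\sqrt{\Gamma/2}.$$

Now use $\mathbb EX_+=\mathbb EX+\mathbb EX_-$. □

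### A.2. Proofs of Theorems 1–3

*Proof of Theorem 1.* Take $\theta_i=\eta_i/\eta$. By Lemma 1, every event $F$ satisfies $P(F)-Q(F)\le\mathbb E[\mathbf 1_F(1-e^{-\eta X})]$. Hence

$$\mathrm{TV}(P,Q)\le\mathbb E\big[1-e^{-\eta X_+}\big]\le1-e^{-\eta\,\mathbb EX_+},\tag{2}$$

where the second step is Jensen's inequality. Lemma 2 completes the proof. □

*Proof of Theorem 2.* Let $\bar p_0$ and $\bar{\mathcal T}$ be the uniform versions of the initial and transition laws. On histories that are impossible in this model, define $q_i$ arbitrarily. The product of the Bayes predictions is the marginal likelihood:

$$\prod_iq_i(O_i)=\sum_{s_1,\dots,s_T}\bar p_0(s_1)\prod_{t<T}\bar{\mathcal T}(s_{t+1}|s_t,A_t)\prod_{t,v}p_v(O_t^v|s_t).$$

Under $P$, the true state sequence has weight at least $1/K$ in this sum. Therefore

$$\sum_i\iota_i\le\log K\quad P\text{-almost surely},\tag{3}$$

and in particular $\Gamma<\infty$. If $\eta_i=\eta$ for all $i$, then Lemma 1 and (3) give part 1.

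For part 2, take $\theta_i=\eta_i/\eta$. By (3),

$$X\le\log K-\sum_i(1-\theta_i)\iota_i.$$

Lemma 2 with the weights $1-\theta_i$ then gives $\mathbb Ee^X\le K$. For every real $x$,

$$x_+\le\log K-1+e^x/K.$$

Indeed, the right side is at least $x$ because $e^y\ge1+y$, and it is positive because $K\ge3$. Thus $\mathbb EX_+\le\log K$, and (2) gives the claim. □

*Proof of Theorem 3.* Apply Lemma 1 to the constant indicators $m_i=\mathbf 1\{i\in M\}$. Then apply Jensen's inequality under the probability measure $R\,dP/J$:

$$J_M\ge\mathbb E\big[Re^{-\sum_{i\in M}\iota_i}\big]\ge J\exp\Big(-\frac1J\sum_{i\in M}c_i\Big).$$

The linear bound follows from $e^{-x}\ge1-x$. Finally, take $\theta_i=\mathbf 1\{c_i>0\}$ in Lemma 2. Since $0\le R\le1$,

$$\sum_i(c_i)_+=\mathbb E[RX]\le\mathbb EX_+\le\bar\Gamma.\qquad\square$$

## B. Derivations in Detail

**Eq. (1).** Put $a_t=H(S_t|\vec O_{<t},A_{<t})$ and $b_t=H(S_t|\vec O_{\le t},A_{<t})$, so that $I=\sum_t(a_t-b_t)$. The chain rule gives $a_{t+1}\le b_t+H(S_{t+1}|S_t,A_t)$. Sum over $t$, using $a_1=H(S_1)$ and $b_T\ge0$.

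**Corollary 2.** Regard $\hat S_t$ as an internal part of $A_t$, so that a predictor may read $U_t$. The successive conditionals of any joint density $q(\vec o_t|u_t)$ have price

$$\Gamma=\sum_t\mathbb E\log\frac{\prod_vp_v(O_t^v|S_t)}{q(\vec O_t|U_t)}=\Gamma_0-\sum_t\mathbb E\log\frac{q(\vec O_t|U_t)}{\prod_vP(O_t^v)}.$$

For $q=P(\vec o_t|u_t)$, the last expectation equals $TC(U_t,O_t^1,\dots,O_t^V)$, which is at least $TC_\theta(t)$. For the learned model, the evidence lower bound states that

$$\log q(\vec o|u)\ge\mathbb E_{\hat s\sim p_\theta(\cdot|\vec o,u)}\sum_v\log d_v(o^v|\hat s)-D_{KL}[p_\theta(\cdot|\vec o,u)\|r(\cdot|u)].$$

So the last expectation is at least $\mathcal L_t$. □

**Corollary 3.** Place the $n$ observations in a uniformly random set of $n$ among $n+r$ slots, and impute the other slots. This is a missing process with $T=1$ and rate exactly $r/(n+r)$.

For the first claim, apply Theorem 2 with the uniform prior and condition on the state, whose law is the same under $P$ and $Q$. For the second, use the successive conditionals of $q$ as the predictor and apply Theorem 1 with $p_0=\delta_s$ for each $s$. □

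## C. Analysis of Independent Dropout

### C.1. Background Lemmas

**Lemma 3.** Let $p_v,q_v$ be densities, let $\eta_v\le\eta$, and put $\rho^2=\sum_vh^2(p_v,q_v)$. Then

$$\mathrm{TV}\Big(\bigotimes_vp_v,\ \bigotimes_v\big((1-\eta_v)p_v+\eta_vq_v\big)\Big)\le\eta\,(8\rho^2+3\rho).$$

*Proof.* Fix $v$ and drop the index on $p$, $q$ and $h$. Put $\epsilon=\int(q-4p)_+$ and $q'=\min\{q,4p\}+\epsilon p$, which is a density. Where $q>4p$, we have $(\sqrt q-\sqrt p)^2\ge q/4$. Hence $\mathrm{TV}(q,q')\le\epsilon\le8h^2$. Replacing every $q_v$ by $q_v'$ therefore changes the second product by at most $8\eta\rho^2$.

Next, $(x-1)^2\le9(\sqrt x-1)^2$ on $[0,4]$, so

$$\chi^2(q'\|p)=\mathrm{Var}_p\big(\min\{q/p,4\}\big)\le18h^2.$$

It follows that $D_{KL}[(1-\eta_v)p+\eta_vq'\,\|\,p]\le18\eta^2h^2$. Summing over $v$ and applying Pinsker's inequality gives the term $3\eta\rho$. □

The next lemma is the testing estimator of Birgé (1983) and Le Cam (1986). We include a proof for randomly selected views.

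**Lemma 4.** Let the sensors have dimension at most $D$. Suppose that each view is revealed with probability at least $1/4$, independently of the other views and of the readings. There is an estimator $\hat s$, depending only on the sensors and the revealed readings, such that $\mathbb E_s\rho^2(\hat s,s)\le C_1D$ for every state $s$. Here $C_1$ is an absolute constant.

*Proof.* For densities $p,q$, define

$$\varphi_{p,q}=\frac{\sqrt p+2\sqrt q}{2\sqrt p+\sqrt q},$$

with value 1 where both vanish. Note that $\varphi_{q,p}=1/\varphi_{p,q}$. Write $a=\sqrt p$, $\delta=\sqrt q-\sqrt p$ and $u=\varphi_{p,q}-1=\delta/(3a+\delta)$. Then

$$|u|\le1,\qquad|au|\le|\delta|/2,\qquad a^2u\le a\delta/3.$$

For a third density $f$, expand $f=a^2+2a(\sqrt f-a)+(\sqrt f-a)^2$. Since $\int a\delta=-h^2(p,q)$, the Cauchy–Schwarz inequality gives

$$\int fu\le-\tfrac13h^2(p,q)+2h(p,q)h(f,p)+2h^2(f,p)\le-\tfrac16h^2(p,q)+8h^2(f,p).$$

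Say that a state $y$ *beats* $x$ if the product of $\varphi_{p_v(\cdot|x),\,p_v(\cdot|y)}(O^v)$ over the revealed views is at least 1. In every pair, at least one state beats the other. By Markov's inequality and independence,

$$\Pr_s(y\text{ beats }x)\le\exp\big(8\rho^2(s,x)-\rho^2(x,y)/24\big).\tag{4}$$

Let $\mathcal N$ be a maximal set of states with pairwise distances greater than $2\sqrt D$. A ball of radius $2^j\sqrt D$ contains at most $e^{jD}$ of its points. Since $\rho\le\sqrt V$, the set $\mathcal N$ is finite. For $x\in\mathcal N$, put

$$\Delta(x)=\max\{\rho(x,y):y\in\mathcal N\text{ beats }x\},$$

and let $\hat s$ minimize $\Delta$ over $\mathcal N$.

Choose $s_0\in\mathcal N$ with $\rho(s,s_0)\le2\sqrt D$. One of $\hat s$ and $s_0$ beats the other, so $\rho(\hat s,s_0)\le\max\{\Delta(\hat s),\Delta(s_0)\}=\Delta(s_0)$. By (4) and a union bound, for $j\ge0$,

$$\Pr_s\big(2^j\sqrt D<\Delta(s_0)\le2^{j+1}\sqrt D\big)\le\min\big\{1,\ e^{D(j+33-4^j/24)}\big\}.$$

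Multiply by $4^{j+1}D$ and sum over $j$. As $D\ge1$, this gives $\mathbb E_s\Delta(s_0)^2=O(D)$. The triangle inequality finishes the proof. □

### C.2. Proof of Theorem 4

*Part 1.* Under independent dropout, the kernel of $Q$ in slot $i$ is $(1-\eta_i)p_i+\eta_iq_i$. Bounding KL divergence by $\chi^2$ divergence, and using $\eta\le1/2$ and $q_i\le\kappa p_i$,

$$D_{KL}\big[p_i\,\|\,(1-\eta_i)p_i+\eta_iq_i\big]\le2\eta^2\!\int\frac{(p_i-q_i)^2}{p_i}\le2\eta^2(1+\sqrt\kappa)^2\!\int(\sqrt{p_i}-\sqrt{q_i})^2.$$

The last integral is at most $D_{KL}[p_i\|q_i]$. The chain rule gives $D_{KL}[P\|Q]\le2\eta^2(1+\sqrt\kappa)^2\Gamma$, and Pinsker's inequality gives the claim.

*Part 2.* We use sample splitting, as Axelrod et al. (2024) do for i.i.d. data. At each step, divide the views into groups $G_1$ and $G_2$ by independent fair coins, and proceed in two stages.

1. Compute the estimator $\hat s$ of Lemma 4 from the available views in $G_2$. Draw each missing view $v\in G_1$ independently from $p_v(\cdot|\hat s)$.
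2. Compute $\hat s'$ from the completed views in $G_1$, treating them all as real. Draw each missing view $v\in G_2$ independently from $p_v(\cdot|\hat s')$.

Fix the state $s$. Each view is available and in $G_2$ with probability at least $1/4$, so Lemma 4 applies to $\hat s$. Given the split and the data from $G_2$, the completed views in $G_1$ are independent, with laws $(1-\eta_v)p_v(\cdot|s)+\eta_vp_v(\cdot|\hat s)$.

Consider the joint law of the split, the completed $G_1$ and the incomplete $G_2$. By Lemmas 3 and 4, it is within

$$\eta\,\mathbb E_s\big[8\rho^2(\hat s,s)+3\rho(\hat s,s)\big]\le C_2\eta D$$

of the ideal law in which all readings in $G_1$ are real.

Under that ideal law, Lemma 4 applies to $\hat s'$. The same argument then puts the output of stage 2 within $C_2\eta D$ of $\bigotimes_vp_v(\cdot|s)$. By data processing and the triangle inequality, the actual output is within $2C_2\eta D$ of this law, for every $s$.

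Finally, couple the two trajectories step by step for as long as they agree. They separate with probability at most $2C_2\eta D$ at each of the $T$ steps. □

## D. Note

### D.1. Limits

The bounds are sharp in the worst case, and an environment with redundant sensors can lose much less. For stochastic dynamics $I$ can grow linearly with the horizon, and Section 5.1 shows that the resulting cost is unavoidable in general. A view that is always hidden in some state has rate 1 under our definition, so such occlusion must be modeled as part of the sensor. Corollary 2 concerns sequential imputation with the learned model, rather than F2C's own fusion rule. The dimension bound of Theorem 4 is proved only for independent dropout.
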